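\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem*{plan}{Plan}
\numberwithin{equation}{section}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\bar\epsilon}

\title{\bf A Bayesian IGARCH effect in correctly specified time-varying volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neglected changes in variance make a fitted GARCH model look integrated, and time-varying coefficients are the standard remedy. We prove that the Bayesian version of this remedy can fail completely, although the model is correct and its parameters are identified. We study the random B-spline prior of Karmakar and Roy, together with a geometric or Poisson prior on the number of lags. For time-varying ARCH there is a sharp threshold in the regularity $\iota$ of the true intercept. If $\iota>1/2$, the posterior recovers all coefficient curves. If $\iota<1/2$, it concentrates near \emph{time-constant, integrated} models with zero intercept and polynomially many lags, however small the true persistence. For independent observations, spurious integration already occurs at the fixed GARCH order $(1,1)$, for every $\iota<1$, and the Bayes factor prefers a three-parameter integrated model to the true one. The cause is the logarithmic factor in the concentration of random series priors, which is usually considered harmless. Change-point priors fail in the same way. One-step forecasts remain accurate throughout, and for ARCH a sufficiently light-tailed prior on the order restores consistency.
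\end{abstract}

\textbf{Keywords:} Bayes factor, B-splines, Integrated GARCH, Non-stationary, Posterior inconsistency, Rough volatility

\section{Introduction}

When a GARCH model is fitted to a long series of returns, its lag coefficients usually add up to almost one. \citet{diebold} and \citet{ll} suggested that this IGARCH effect may be produced by an intercept that changes over time. \citet{ms} and \citet{hill} gave theoretical support to the suggestion, and \citet{sg} argued that independent returns with a moving variance already describe the data well. In these accounts the effect comes from misspecification. One therefore expects it to disappear once the model lets the intercept move.

A large frequentist literature develops such models; see \citet{ds}, \citet{truquet} and \citet{abt}, and see \citet{cgk} for a test that separates persistent from stationary volatility. A Bayesian treatment was given by \citet{kr}. For recursions such as
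$$X_i=\sigma_i\zeta_i,\qquad \sigma_i^2=\mu(i/n)+a_1(i/n)X_{i-1}^2+b(i/n)\sigma_{i-1}^2,$$
they place constrained B-spline priors on the curves. They treat time-varying ARCH, GARCH and integrated GARCH (tvARCH, tvGARCH and tviGARCH), compare models by Bayes factors, and propose to choose the number of lags by similar comparisons. In their data the intercept moves much more than the lag coefficients. Their theory is for a fixed order and for true curves bounded away from zero. It concerns the law of the observations, and since their distance $n^{-1}d_H^2$ never exceeds $2/n$, its informative part is an intermediate bound on the average log-affinity. They leave the recovery of the curves themselves as an open problem.

Their rates carry a power of $\log n$, as is usual for random series priors \citep{agr,shen}. Priors without this factor exist \citep{gz}, but it is normally regarded as a small loss of efficiency. We show that here it decides the qualitative conclusion of the analysis.

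The reason can be seen from an informal count, made on the scale of the negative log marginal likelihood. Let the intercept have regularity $\iota<1$. Describing it by $K$ spline coefficients costs about $K\log n+nK^{-2\iota}$. The same model can instead set the intercept to zero and follow the variance with an average of the last $N$ squared observations. That is an integrated model, and it costs about $n/N+n(N/n)^{2\iota}$. The two minima are
$$n^{1/(2\iota+1)}(\log n)^{2\iota/(2\iota+1)}\qquad\text{and}\qquad n^{1/(2\iota+1)}.$$
So the false explanation is cheaper, provided that the prior can afford a memory of length $N=n^{2\iota/(2\iota+1)}$. With $N$ separate lags this requires $\iota<1/2$. With a GARCH coefficient close to one it is almost free.

We make two contributions. First, we prove that the posterior does adopt the false explanation, and adopts it completely: persistence tends to one, the intercept tends to zero, and all curves become flat. For tvARCH with a geometric or Poisson prior on the order, this happens for $\iota<1/2$, even when the data have genuine short-memory ARCH dynamics. The range includes almost every path of a rough volatility model with Hurst index near $0.1$, the value reported by \citet{gjr}. Second, we prove that the threshold is sharp. Above it the posterior recovers the intercept and the whole sequence of lag curves, and a lighter tail for the order moves the threshold as close to zero as desired.

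The idea that an ARCH recursion acts as a filter for an unmodeled variance is due to \citet{nelson}, and \citet{jl} used it to derive an IGARCH effect for a misspecified quasi-likelihood. In our setting the filter competes with the correct explanation inside one model, and wins. Other Bayesian failures are known: inconsistency in a semiparametric location problem \citep{df}, inconsistency of a Bayesian estimator of Markov order \citep{cs}, and bias caused by the prior on a nuisance function \citep{castillo}. Conditions for consistent comparison of a parametric with a nonparametric model are given by \citet{glv}. We know of no earlier result in which the logarithmic factor alone makes a posterior inconsistent.

Section~\ref{sec:model} introduces the priors and the assumptions. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses them. All proofs are in Section~\ref{sec:proof}.

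\section{Modeling}\label{sec:model}

\subsection{The models and their priors}

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. For $1\le i\le n$, let
\begin{equation}\label{model}
X_i\mid\mathcal F_{i-1}\sim N(0,\sigma_i^2),\qquad
\sigma_i^2=\mu(i/n)+\sum_{k=1}^pa_k(i/n)X_{i-k}^2+b(i/n)\sigma_{i-1}^2 .
\end{equation}
We set $X_j=0$ for $j\le0$, and $\sigma_0^2=s$ is a parameter. We write $q=0$ for tvARCH($p$), where $b\equiv0$, and $q=1$ for tvGARCH($p,1$). The \emph{persistence} is the curve
$$\rho=a_1+\dots+a_p+b .$$

The prior is that of \citet{kr}. In each sum below, the $B_j$ are the cubic B-splines of the indicated dimension with equidistant knots on $[0,1]$:
\begin{gather*}
\mu=\sum_{j=1}^{K_1}e^{\beta_j}B_j,\qquad
a_k=M_k\sum_{j=1}^{K_2}\theta_{kj}B_j,\qquad
b=M_{p+1}\sum_{j=1}^{K_3}\theta_{p+1,j}B_j,\\
M_k=\frac{e^{z_k}}{\sum_{l=0}^{p+q}e^{z_l}},\qquad
z_l\sim N(0,c_1),\quad \beta_j\sim N(0,c_2),\quad\theta_{kj}\sim U(0,1).
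\end{gather*}
If $q=0$ we put $M_{p+1}=0$. The parameter $s$ has a positive continuous density on $(0,\infty)$, and
$$\Pi(K_j=k)\propto\exp\{-\lambda_jk(\log k)^{\tau_j}\},\qquad k\ge4,$$
with $\lambda_j>0$, $0\le\tau_1\le1$ and $0<\tau_2,\tau_3\le1$. Thus the dimension of the intercept may be geometric. The dimensions $K_2,K_3$ may also be held fixed. All these variables are independent. In tviGARCH(1,1), $a_1$ has its tvARCH(1) prior and $b=1-a_1$.

The order $p$ is fixed or random. We say that its prior has \emph{index} $\gamma\ge1$ if it charges every $k\geq1$ and
$$-\log\Pi(p=k)=k^{\gamma+o(1)},\qquad k\to\infty .$$
Geometric and Poisson priors have index one. We write $\kappa$ for the full parameter, and $\IP_\kappa$ and $f_\kappa$ for the law and density of $X^{(n)}=(X_1,\dots,X_n)$.

\subsection{The true process}

The data follow \eqref{model}, with law $\IP_0$, density $f_0$ and conditional variances $\sigma_{0i}^2$.

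\medskip\noindent Assumptions (A):
\begin{itemize}
\item[(A.1)] The intercept $\mu_0$ is positive and continuous, and $s_0>0$. The lag coefficients $a_{01},\dots,a_{0p_0},b_0$ are nonnegative constants with sum $\rho_0<1$, and $b_0=0$ if $q=0$.
\item[(A.2)] $\sup_{n,i}\IE_0|X_i|^{2r}<\infty$ for some $r>2$.
\end{itemize}
By Minkowski's inequality, (A.2) holds if $\sqrt3\sum_ka_{0k}+b_0<1$. For GARCH(1,1) it holds if $3a_{01}^2+2a_{01}b_0+b_0^2<1$.

A negative result needs an intercept that is no smoother than its nominal regularity. Extend $\mu_0$ to $\IR$ by its boundary values, and let
$$\mathcal E(t,h)=\min_{\deg Q\le3}\int_0^1|\mu_0(t+hu)-Q(u)|\,du .$$
For $0<\iota<1$, we call $\mu_0$ \emph{$\iota$-rough} if the following hold.
\begin{itemize}
\item[(R.1)] $\mu_0$ is H\"older of every order below $\iota$, and $\int_\IR\{\mu_0(t+h)-\mu_0(t)\}^2dt\le Ch^{2\iota}$ for $0<h\le1$.
\item[(R.2)] $\displaystyle\lim_{c\downarrow0}\limsup_{j\to\infty}\mathrm{Leb}\{t\in[0,1]:\mathcal E(t,2^{-j})\le c2^{-j\iota}\}=0$.
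\end{itemize}
Condition (R.2) is a self-similarity condition in the spirit of \citet{gn}. If $\mathsf B$ is a fractional Brownian motion with Hurst index $\iota$, then almost every path of $e^{\mathsf B}$ is $\iota$-rough (Section~\ref{sec:fbm}). In all results $\mu_0$ is one fixed function, not depending on $n$.

\section{Large-sample properties}\label{sec:theory}

We compare curves by
$$d_n(g_1,g_2)=\frac1n\sum_{i=1}^n\min\{|g_1(i/n)-g_2(i/n)|,1\}.$$
Inconsistency in $d_n$ implies inconsistency in the empirical $\ell_2$ distance. For uniformly bounded curves the two notions agree.

\medskip\noindent\textbf{Definition:} The posterior is \emph{asymptotically integrated} if, for every $\delta>0$,
$$\Pi\big(d_n(\rho,1)+d_n(\mu,0)>\delta\mid X^{(n)}\big)\to0\quad\text{in $\IP_0$-probability.}$$

Such a posterior also reports that nothing varies over time. Indeed $a_k\le M_k$, $b\le M_{p+1}$ and $\sum_{k\geq1}M_k\le1$, so
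$$\sum_{k=1}^pd_n(a_k,M_k)+d_n(b,M_{p+1})\le d_n(\rho,1).$$

We measure forecasting error by $R_n=n^{-1}KL(f_0,\int f_\kappa\,d\Pi)$. By the chain rule, this is the average Kullback--Leibler risk of the one-step posterior predictive densities.

\subsection{tvARCH model}

Our main result is the following dichotomy. Coefficients beyond the order are read as zero.

\begin{theorem}\label{thm:arch}
Let $q=0$ and assume (A.1)--(A.2).
\begin{itemize}
\item[(i)] Suppose that the prior on $p$ has index $\gamma$, and that $\mu_0$ is $\iota$-rough with $\iota<1/(2\gamma)$. Then the posterior is asymptotically integrated, and
$$\Pi\big(p\le n^{2\iota/(2\iota+1)}(\log n)^{-7}\mid X^{(n)}\big)\to0\quad\text{in $\IP_0$-probability.}$$
Nevertheless $R_n=O(n^{-2\iota/(2\iota+1)})$.
\item[(ii)] Suppose that $\mu_0$ is H\"older of order $\iota\in(0,1)$ and that $\Pi(p\ge p_0)>0$. Suppose also that $\Pi(p>k)\le\exp(-k^{\gamma'})$ for some $\gamma'>1/(2\iota)$ and all large $k$. Then, for every $\delta>0$,
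$$\Pi\Big(d_n(\mu,\mu_0)+\sum_{k\ge1}d_n(a_k,a_{0k})>\delta\ \Big|\ X^{(n)}\Big)\to0\quad\text{in $\IP_0$-probability.}$$
\end{itemize}
\end{theorem}

For a prior of index $\gamma$ and an $\iota$-rough intercept, the posterior persistence therefore tends to $\rho_0$ if $\iota>1/(2\gamma)$, and to $1$ if $\iota<1/(2\gamma)$. For geometric and Poisson priors the threshold is $1/2$.

Part (ii) applies to every $\iota>0$ if $p\ge p_0$ is fixed, or if $\Pi(p=k)\propto\exp(-e^k)$. So the data in part (i) do determine the curves, and the same intercept prior can recover them.

\subsection{tvGARCH model}

The failure persists with a GARCH term. If the observations are independent, it needs no selection of the order and occurs for a wider range of $\iota$.

\begin{theorem}\label{thm:garch}
Let $q=1$, assume (A.1)--(A.2), and let $\mu_0$ be $\iota$-rough. Suppose that either
\begin{itemize}
\item[(i)] the prior on $p$ has index $\gamma$ and $\iota<1/(2\gamma)$; or
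\item[(ii)] $p=1$, $\rho_0=0$ and $\iota<1$.
\end{itemize}
Then the posterior is asymptotically integrated, and $R_n=O(n^{-2\iota/(2\iota+1)})$.
\end{theorem}

\subsection{tviGARCH model}

In case (ii) there is no true ARCH effect, so $b$ is not identified. One might suspect that its limit reflects only a weak preference of the prior. The next result shows that the evidence for the wrong model is overwhelming. Let $\mathcal M_0$ be the model $p=q=0$ of independent observations with variance $\mu(i/n)$, with the same prior on $\mu$.

\begin{theorem}\label{thm:bf}
Let the $X_i\sim N(0,\mu_0(i/n))$ be independent, with $\mu_0$ positive and $\iota$-rough, $0<\iota<1$. Let $\mathcal M_1$ be tviGARCH(1,1) or tvGARCH(1,1), or the time-constant version of either, in which each spline basis is replaced by the function $1$. Then the Bayes factor $\mathrm{BF}_n$ in favor of $\mathcal M_1$ against $\mathcal M_0$ satisfies
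$$n^{-1/(2\iota+1)}\log\mathrm{BF}_n\to+\infty\quad\text{in $\IP_0$-probability.}$$
\end{theorem}

\subsection{Change-point and free-knot priors}

Letting the data choose the positions of the knots does not help.

\begin{theorem}\label{thm:cp}
Replace the prior on $\mu$ by any prior, independent of the other parameters, under which $\mu$ is positive and piecewise polynomial of degree at most three, with $K_1$ pieces. The break points are arbitrary and jumps are allowed. Suppose that, for some $c,C,\tau_1>0$, all large $k$ and all small $x>0$,
$$\Pi(K_1>k)\le e^{-ck(\log k)^{\tau_1}},\qquad\Pi(x\le\mu\le2x)\ge e^{-C\log^2x}.$$
Then the posterior remains asymptotically integrated in the settings of Theorems~\ref{thm:arch}(i) and~\ref{thm:garch}, and Theorem~\ref{thm:bf} remains true.
\end{theorem}

An example is a Poisson number of uniformly placed breaks with independent gamma or lognormal levels.

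\section{Discussion and Conclusion}\label{sec:disc}

A Bayesian analysis may allow the intercept to move and still find unit persistence, long lags and flat curves. Our results show that such a finding is not by itself evidence against structural change. It is what the posterior must eventually report when the truth has short memory and a sufficiently rough intercept. One-step predictive log scores will not reveal the error, since the false model is chosen for its better forecasts.

For tvARCH there is a simple repair, which is a prior on the order with extremely light tails. Geometric and Poisson tails are not light enough. More generally, a contraction rate for the law of the data that is optimal up to logarithms need not say anything about the components of a model. When two components can explain the same feature, a logarithm can assign all of it to one of them.

Our results have limits. They are asymptotic, and because the advantage of the false model is logarithmic, the approach of the persistence to one may be slow. We do not treat the critical case $\iota=1/(2\gamma)$, and we prove sharpness only for tvARCH. The true lag coefficients are constant, although the fitted ones are not. Finally, we do not know whether an intercept prior with no logarithmic loss, such as that of \citet{gz}, is enough for consistency when $\iota<1/2$. The two explanations would then have costs of the same order, and constants would matter.

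\section{Proof of Theorems}\label{sec:proof}

\subsection{General proof strategy}

All statements are for large $n$. Constants $c,C$ and the symbols $O$ and $o$ are uniform in $\kappa$. Note that (R.1) holds in every theorem. Put
$$L=\log\log n,\quad\be=n^{-\iota/(2\iota+1)},\quad\Lambda=Ln\be^2,\quad\epsilon=(\Lambda/n)^{1/2},\quad m=\lfloor\epsilon^{-2}\rfloor .$$
The one exception is the proof of Theorem~\ref{thm:arch}(ii), where $\Lambda=n\be^2\log^2n$ and $\epsilon,m$ change accordingly. In both cases $(m/n)^\iota\le(n\be^2)^{-\iota}=\be\le\epsilon$ and $m\le n\epsilon$.

Call a sequence of parameter sets $A_n$ \emph{negligible} if
$$\IP_0\Big(\int_{A_n}f_\kappa/f_0\,d\Pi>e^{-2\Lambda}\Big)\to0 .$$
For any event $E$ we have $\IE_0[\one_E\int_{A_n}f_\kappa/f_0\,d\Pi]=\int_{A_n}\IP_\kappa(E)\,d\Pi$. Hence, by the standard argument \citep{gv}, $A_n$ is negligible if $\Pi(A_n)\le Ce^{-3\Lambda}$. It is also negligible if $\sup_{A_n}\IP_\kappa(E)\le e^{-3\Lambda}$ for events with $\IP_0(E)\to1$. The same holds for finite unions of sets of these two kinds. For a large constant $C_0$, the tail conditions on the priors show that the complement of the sieve
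$$W_n=\{K_1,K_2,K_3\le C_0\Lambda,\ p\le n\epsilon\}$$
is of the first kind. Here we use $n\epsilon\ge n^c\Lambda$, and in Theorem~\ref{thm:arch}(ii) we use $(n\epsilon)^{\gamma'}\ge m^{\gamma'}\gg\Lambda$.

\begin{plan}
The proof has five steps.
\begin{itemize}
\item[(i)] (KL support) The full integral $\int f_\kappa/f_0\,d\Pi$ is at least $e^{-\Lambda}$, so negligible sets have vanishing posterior mass.
\item[(ii)] (Tests) Outside a negligible set, the true variance curve nearly solves the fitted recursion.
\item[(iii)] (Dimension) Outside a negligible set, the splines have far fewer than $n\be^2$ knots.
\item[(iv)] (Roughness) Steps (ii) and (iii) are compatible only if $\rho$ is close to one.
\item[(v)] (Short orders) If $p$ is not too large, further tests identify the lag curves.
\end{itemize}
\end{plan}

The usual entropy bound for $W_n$ would lose the logarithm on which the result depends. We therefore use no covering, and work with single events on which all alternatives are rejected together.

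We collect some facts. Write $g[i]=g(i/n)$, with curves extended by their boundary values. Put $\psi_1=a_1+b$ and $\psi_k=a_k$ for $k\geq2$, and likewise $\bar\psi_1=M_1+M_{p+1}$ and $\bar\psi_k=M_k$ for $2\le k\le p$. By Markov's inequality for polynomials,
\begin{equation}\label{psi}
0\le\psi_k\le\bar\psi_k,\qquad|\psi_k'|\le18\max(K_2,K_3)\bar\psi_k,\qquad\sum_k\bar\psi_k\le1 .
\end{equation}

Let $v=\mu_0/(1-\rho_0)$ and $v_i=v(i/n)$ for $i\in\mathbb Z$. By (R.1), $v$ varies by $O(\be)$ on intervals of length $1/n$. Comparing sums with integrals gives, for every integer $l$ and every set $J$ of at most $2n$ integers,
\begin{equation}\label{mod}
\sum_{i\in J}(v_{i+l}-v_i)^2\le Cn\{(|l|/n)^{2\iota}+\be^2\}.
\end{equation}
Let $\psi_{0k}$ be the true values of $\psi_k$. For $i\geq2$ we have $\IE_0X_i^2=(1-\rho_0)v_i+\sum_k\psi_{0k}\IE_0X_{i-k}^2$, and this recursion is a contraction. Hence
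\begin{equation}\label{mean}
|\IE_0X_i^2-v_i|\le C(\be+e^{-ci}).
\end{equation}

For $1\le i\le n$ put $Y_i=X_i^2-\IE_0X_i^2$, $\xi_i=X_i^2/\sigma_{0i}^2-1$ and $\eta_{0i}=\sigma_{0i}^2\xi_i$. Set them to zero for other $i$. They are $\mathcal F_i$-measurable functions of the data. The ARMA form of the true recursion gives
\begin{equation}\label{lin}
Y_i=\sum_{j\ge0}\pi_j\eta_{0,i-j},\qquad\sum_j\pi_jz^j=\frac{1-b_0z}{1-\sum_k\psi_{0k}z^k},\qquad|\pi_j|\le Ce^{-cj}.
\end{equation}
Under $\IP_0$ the $\eta_{0i}$ are martingale differences, bounded in $L_r$ by (A.2). Write $\|\cdot\|_r$ for the norm of $L_r(\IP_0)$. The inequalities of Minkowski, Burkholder and Doob give, for constants $\omega_i$ and any interval $I$,
\begin{equation}\label{burk}
\Big\|\sum_i\omega_iY_i\Big\|_r\le C\Big(\sum_i\omega_i^2\Big)^{1/2},\qquad
\IE_0\max_{i\in I}\Big|\sum_{l\in I,\,l\le i}Y_l\Big|\le C|I|^{1/2}.
\end{equation}

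Finally let $\eta_i=X_i^2-\sigma_i^2$, where $\sigma_i^2$ is computed from $\kappa$. For predictable $w_i$ and $x,y>0$,
\begin{equation}\label{self}
\IP_\kappa\Big(\sum_iw_i\eta_i\ge x,\ \sum_iw_i^2(X_i^4+3\sigma_i^4)\le y\Big)\le e^{-x^2/(2y)}.
\end{equation}
This is the inequality of \citet{bt}. Indeed, $e^{u-u^2/2}\le1+u+u^2/2$ for all real $u$, so $\exp\sum_i\{tw_i\eta_i-\frac12t^2w_i^2(\eta_i^2+2\sigma_i^4)\}$ has $\IP_\kappa$-mean at most one. Now take $t=x/y$.

\subsection{KL support}

\begin{claim}\label{cl:kl}
In the settings of Theorems~\ref{thm:arch} and~\ref{thm:garch}, and for $\mathcal M_1$ in Theorem~\ref{thm:bf},
$$\IP_0\Big(\int f_\kappa/f_0\,d\Pi\ge e^{-\Lambda}\Big)\to1 .$$
Moreover $R_n=O(\be^2)$ in Theorems~\ref{thm:arch}(i) and~\ref{thm:garch}.
\end{claim}

\begin{proof}
We find a set $A$ on which $KL(f_0,f_\kappa)\le Cn\be^2$, with $-\log\Pi(A)\le n\be^2$. In Theorem~\ref{thm:arch}(ii) we only need $-\log\Pi(A)\le Cn\be^2\log n$. This suffices, because Jensen's inequality gives
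$$-\log\int f_\kappa/f_0\,d\Pi\le-\log\Pi(A)+\int\log(f_0/f_\kappa)\,d\Pi(\kappa\mid A).$$
Taking expectations bounds $R_n$. The positive part of the last integral has mean at most $Cn\be^2+1=o(\Lambda)$, so Markov's inequality gives the first assertion.

Put $D_i=\sigma_i^2-\sigma_{0i}^2$ and $r'=r/(r-2)$. Since $x-1-\log x\le(x-1)^2/x$ and $\sigma_{0i}^2\ge\min\mu_0$,
\begin{equation}\label{kl}
KL(f_0,f_\kappa)\le C\sum_{i=1}^n\|D_i\|_r^2\,\|\sigma_i^{-2}\|_{r'} .
\end{equation}
We shall use that $\|1/\chi_k^2\|_{r'}\le C/k$ for $k>2r'+1$.

Two bounds on the prior mass are needed. First, $\Pi(x\le\mu\le2x)\ge e^{-C\log^2n}$ for $n^{-4}\le x\le\be$, as one sees by taking $K_1=4$. Second, fix an order $p\le n$ and targets $t_1,\dots,t_{p+q}\ge0$ with $t_0:=1-\sum_{k\geq1}t_k\ge0$. Given $p$, all lag curves are uniformly within $n^{-4}$ of their targets with probability at least $e^{-Cp\log^2n}$. To see this, put $u=n^{-5}$ and $t_k'=(1-u)t_k+u/(p+q+1)$. It is enough that $K_2,K_3$ take their smallest values, that $|z_k-\log t_k'|\le u$ for all $k$, and that all $\theta_{kj}\ge1-u$.

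On the sets below, \eqref{model} gives $\|\sigma_i^2\|_r\le Cn$. So replacing the lag curves by their targets changes the right side of \eqref{model} by $O(n^{-3})$ in $L_r$. Let $N=\lceil\be^{-2}\rceil$, so that $(N/n)^\iota\le C\be$.

\medskip\noindent\underline{Random order, $\iota<1/(2\gamma)$.}
Take $p=N$, with targets $a_{0k}+(1-\rho_0)/N$ for $a_k$ and $b_0$ for $b$. Require $\be\le\mu\le2\be$ and $|s-s_0|\le1$. Then $-\log\Pi(A)\le N^{\gamma+o(1)}=o(n\be^2)$, because $2\iota\gamma<1$. On $A$,
$$D_i=b_0D_{i-1}+(1-\rho_0)\Big(\frac1N\sum_{k=1}^NX_{i-k}^2-v_i\Big)+O(\be)\quad\text{in }L_r .$$
The term in parentheses is always bounded in $L_r$. For $i>2N$, by \eqref{mean} and \eqref{burk}, its norm is at most $C\be+N^{-1}\sum_{k\le N}|v_{i-k}-v_i|$. With \eqref{mod} and $b_0<1$, we get
$$\max_i\|D_i\|_r\le C,\qquad\sum_i\|D_i\|_r^2\le C(N+n\be^2).$$
Also $\sigma_i^2\ge\be$, and $\sigma_i^2$ is at least $c/N$ times a chi-square variable with $\min(i-1,N)$ degrees of freedom. So \eqref{kl} is at most $C(\be^{-1}+N\log n+n\be^2)\le Cn\be^2$.

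\medskip\noindent\underline{Order $(1,1)$, $\rho_0=0$.}
Take the targets $1/N$ for $a_1$ and $1-1/N$ for $b$. Require $n^{-4}\le\mu\le2n^{-4}$ and $|s-v(0)|\le\be$. Then $-\log\Pi(A)\le C\log^2n$, for each of the four choices of $\mathcal M_1$. With $\omega_k=N^{-1}(1-1/N)^{k-1}$,
$$\sigma_i^2=(1-1/N)^is+\sum_{k<i}\omega_kX_{i-k}^2+O(n^{-2})\quad\text{in }L_r .$$
Here $\sigma_{0i}^2=\IE_0X_i^2=v_i$, and $v_j=v(0)$ for $j\le0$. So \eqref{burk} gives
$$\|D_i\|_r\le C\be+\sum_{k\ge1}\omega_k|v_{i-k}-v_i| .$$
By Jensen's inequality and \eqref{mod}, $\sum_i\|D_i\|_r^2\le Cn\be^2$. For $i\le N$ the initial value gives $\sigma_i^2\ge c$. For $i>N$, $\sigma_i^2$ is at least $c/N$ times a $\chi_N^2$ variable. So \eqref{kl} is at most $Cn\be^2$.

\medskip\noindent\underline{Theorem~\ref{thm:arch}(ii).}
Fix an order $p\ge p_0$ of positive prior mass, with targets $a_{0k}$. Take $K_1=\lceil n\be^2\rceil$, and let each $e^{\beta_j}$ be within $1/n$ of the value of $\mu_0$ at a fixed point of the support of $B_j$. Then $-\log\Pi(A)\le Cn\be^2\log n$. On $A$ we have $\sup|\mu-\mu_0|\le C\be$, so $\|D_i\|_r\le C\be$ and $\sigma_i^2\ge c$.
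\end{proof}

\subsection{Construction of exponentially consistent tests}

Split the integers into blocks of length $m$. For sequences $w$ and $y$, define
$$|w|_*=\sup_i|w_i|+\sup_i\sum_{l=1}^m|w_{i+l}-w_{i+l-1}|,\qquad
S(y)=\sum_{\text{blocks }I}\max_{i\in I}\Big|\sum_{l\in I,\,l\le i}y_l\Big| .$$
The norm $|\cdot|_*$ is shift invariant and submultiplicative. Summation by parts in each block gives
\begin{equation}\label{abel}
\Big|\sum_iw_iy_i\Big|\le|w|_*S(y).
\end{equation}
On $W_n$, \eqref{psi} gives $|\psi_k[\cdot]|_*\le C\bar\psi_k$, and any $m$ consecutive time points span at most $C$ knots. By (A.2) and \eqref{burk}, the event
$$E_1=\Big\{\sum_iX_i^4\le Ln,\ S(Y)\le Ln\epsilon\Big\}$$
has $\IP_0(E_1)\to1$.

We first set aside the times at which $\kappa$ forces a large variance. Let $\nu_0=s$ and $\nu_i=\mu[i]+b[i]\nu_{i-1}$. Put $R=2\sup_{n,i}\IE_0X_i^2+2$, and define the nonrandom sets
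$$F=\{1\le i\le n:\nu_i>R\},\qquad G=\{3n\epsilon<i\le n:\ i\notin F,\ i-1\notin F\}.$$
We have $\nu_i-R=\{\mu-R(1-b)\}[i]+b[i](\nu_{i-1}-R)$. So $\one_F$ is nondecreasing along a run of times where the piecewise cubic $\mu-R(1-b)$ is positive, and nonincreasing along a run where it is not. It follows that, on $W_n$,
\begin{equation}\label{runs}
|\one_F|_*+|\one_G|_*\le C,\quad\text{and $\{1,\dots,n\}\setminus G$ is a union of at most $C\max_jK_j$ intervals.}
\end{equation}
Further, $\sigma_i^2-\nu_i$ is nonnegative. It is dominated by a convolution of $(X_j^2)$ with nonnegative weights of total mass $\sum_{k=1}^pM_k/(1-M_{p+1})\le1$. Therefore
\begin{equation}\label{var}
\sum_{i\notin F}(X_i^4+3\sigma_i^4)\le CLn\quad\text{on }E_1 .
\end{equation}

The error of $v$ in the fitted recursion is
$$\Delta_i=\mu[i]+\sum_k\psi_k[i]v_{i-k}-v_i .$$
For $\kappa\in W_n$ and $i>3n\epsilon$, \eqref{model} and \eqref{mean} give, with a nonrandom remainder,
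\begin{equation}\label{key}
\eta_i-b[i]\eta_{i-1}=Y_i-\sum_k\psi_k[i]Y_{i-k}-\Delta_i+O(\be).
\end{equation}
Call $\kappa\in W_n$ \emph{balanced} if
$$n-|G|\le L^2n\epsilon\qquad\text{and}\qquad\sum_{i\in G}|\Delta_i|\le L^2n\epsilon .$$

\begin{claim}\label{cl:bal}
If $\kappa\in W_n$ is not balanced, then $\IP_\kappa(E_1)\le e^{-3\Lambda}$.
\end{claim}

\begin{proof}
By \eqref{abel} and \eqref{runs}, there is a constant $C_1\geq1$ such that, on $E_1$,
$$\sum_{i\in F}X_i^2\le(R/2-1)|F|+C_1Ln\epsilon .$$
Under $\IP_\kappa$ this sum is at least $R$ times a $\chi^2_{|F|}$ variable. If $|F|>C_1Ln\epsilon$, it follows that
$$\IP_\kappa(E_1)\le\IP(\chi^2_{|F|}\le|F|/2)\le e^{-|F|/16}\le e^{-3\Lambda}.$$
Otherwise the first condition of balance holds, so the second one fails. Assume this from now on.

For $i$ in a block $I$, define $\tilde\Delta_i$ as $\Delta_i$, but with each $v_{i-k}$, $k\ge0$, replaced by $m^{-1}\sum_{l\in I}v_{l-k}$. By \eqref{psi}, \eqref{mod} and the Cauchy--Schwarz inequality,
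$$\sum_{i=1}^n|\Delta_i-\tilde\Delta_i|\le\frac2m\max_{k\geq0}\sum_{|l|<m}\sum_{i=1}^n|v_{i-k+l}-v_{i-k}|\le Cn\be .$$
On each block, $\tilde\Delta$ is piecewise cubic with at most $C$ pieces. Hence $w_i=\one_G(i)\,\mathrm{sign}(\tilde\Delta_i)$ satisfies $|w|_*\le C$ and $\sum_iw_i\Delta_i\ge L^2n\epsilon-Cn\be$. On $E_1$, \eqref{abel} gives
$$\Big|\sum_iw_i\Big(Y_i-\sum_k\psi_k[i]Y_{i-k}\Big)\Big|\le C\Big(1+\sum_k\bar\psi_k\Big)S(Y)\le CLn\epsilon .$$
Multiply \eqref{key} by $-w_i$ and sum over $i$. On $E_1$ we obtain
$$\sum_i(b[i+1]w_{i+1}-w_i)\eta_i\ge\tfrac12L^2n\epsilon .$$
These weights are nonrandom, bounded by $2$, and zero on $F$. By \eqref{var} and \eqref{self}, $\IP_\kappa(E_1)\le\exp(-cL^3\Lambda)$.
\end{proof}

On $W_n$ we have $p/n\to0$, so $\max_{k\le p}|v_{i-k}-v_i|=o(1)$ uniformly in $i$. Hence every balanced $\kappa$ satisfies
\begin{equation}\label{mu}
d_n\big(\mu,(1-\rho)v\big)=o(1).
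\end{equation}

\subsection{The number of knots}

In this subsection and the next, $\Lambda=Ln\be^2$. Put $\tau=\min(\tau_2,\tau_3)$ and $K^*=\Lambda(\log n)^{-\tau/2}$.

\begin{claim}\label{cl:occam}
$\Pi(\kappa\text{ is balanced and }\max_jK_j>K^*)\le Ce^{-3\Lambda}$.
\end{claim}

\begin{proof}
For $j=2,3$ we have $\Pi(K_j>K^*)\le\exp\{-c\Lambda(\log n)^{\tau/2}\}$. For $K_1$ this bound is not available when $\tau_1=0$, so we use the prior on the coefficients.

Condition on $K_1=K\in(K^*,C_0\Lambda]$ and on all parameters other than the $\beta_j$. Call $i$ a hit if $|\Delta_i|\le\sqrt\epsilon$. This confines $\mu[i]$ to a fixed interval of length $2\sqrt\epsilon$. The value $\mu[i]$ is a convex combination of four independent lognormal variables, one of which has weight at least $1/4$. So its density is bounded, and a hit has probability at most $C\sqrt\epsilon$.

Let $T=\lceil5n/(K-3)\rceil$. Within a residue class modulo $T$, the values $\mu[i]$ depend on disjoint sets of coefficients and are independent. Each class has at least $K/10$ members in $\{1,\dots,n\}$. If $\kappa$ is balanced, all but $L^2n(\epsilon+\sqrt\epsilon)\le n/2$ times are hits. Then in some class at least half of the members are hits. For a class of size $J$, this has probability at most $2^J(C\sqrt\epsilon)^{J/2}\le e^{-cJ\log n}$. The conditional probability of balance is thus at most $ne^{-cK^*\log n}\le e^{-3\Lambda}$.
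\end{proof}

\subsection{From roughness to integration}

The next claim is deterministic. A smooth intercept supplies no fine-scale oscillation, so the recursion must inherit all of it from the past. This is possible only if the recursion does not damp it.

\begin{claim}\label{cl:int}
Let $\mu_0$ be $\iota$-rough. Then $d_n(\rho,1)=o(1)$, uniformly over balanced $\kappa$ with $\max_jK_j\le K^*$.
\end{claim}

\begin{proof}
Choose a power of two $h$ with $1\le LK^*h<2$, and let $H=\lfloor nh\rfloor$. Then $h^\iota\asymp\be L^{-2\iota}(\log n)^{\tau\iota/2}$, so
\begin{equation}\label{scales}
K^*h\to0,\qquad L^2\epsilon=o(h^\iota),\qquad 1/H=o(h^\iota).
\end{equation}
Define
$$U_i=\min_{\deg Q\le3}\frac1H\sum_{l=1}^H|v_{i+l}-Q(l/H)|,\qquad V_i=\frac1H\sum_{l=1}^H|v_{i+l}-v_i| .$$
Then $U_i\le V_i$. By \eqref{mod}, the sum of $V_i^2$ over any $n$ indices is at most $Cnh^{2\iota}$.

Call $i$ regular if $i+1,\dots,i+H\in G$ and $[i/n,(i+H)/n]$ contains no knot. By \eqref{runs} and \eqref{scales}, the number of irregular indices in $\{1,\dots,n\}$ is at most $n-|G|+CK^*H=o(n)$. By the Cauchy--Schwarz inequality, they contribute $o(nh^\iota)$ to $\sum_iU_i$.

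For regular $i$ and $1\le l\le H$, the definition of $\Delta$ can be written as
\begin{align*}
v_{i+l}={}&\sum_k\psi_k[i]v_{i-k+l}+\Big\{\mu[i+l]+\sum_k(\psi_k[i+l]-\psi_k[i])v_{i-k}\Big\}\\
&+\sum_k(\psi_k[i+l]-\psi_k[i])(v_{i-k+l}-v_{i-k})-\Delta_{i+l}.
\end{align*}
The term in braces is a cubic polynomial in $l$. Distance to the cubic polynomials is a seminorm, so \eqref{psi} gives
$$U_i\le\sum_k\psi_k[i]U_{i-k}+CK^*h\sum_k\bar\psi_kV_{i-k}+\frac1H\sum_{l=1}^H|\Delta_{i+l}| .$$
Sum over the regular $i$, all of which exceed $p$. By balance and \eqref{scales}, the last two terms contribute $o(nh^\iota)$. Put $\alpha_j=\sum_{k\le n-j}\psi_k[j+k]$, so that $\alpha_j\le1$ by \eqref{psi}. We obtain
\begin{equation}\label{damp}
\sum_{j=1}^n(1-\alpha_j)U_j=o(nh^\iota).
\end{equation}

A minimizing polynomial for $U_j$ has bounded coefficients, because $v$ is bounded. Using it in the definition of $\mathcal E$ gives
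$$\mathcal E(t,h)\le U_j+O(\be+1/H)=U_j+o(h^\iota),\qquad j/n\le t\le(j+1)/n .$$
Fix $\delta>0$. By (R.2), there is $c>0$ such that $U_j\ge ch^\iota$ for all but $\delta n$ indices $j$. Then \eqref{damp} gives $\sum_j(1-\alpha_j)\le\delta n+o(n)$. Finally $\sum_{j=1}^n\alpha_j\le\sum_{i=1}^n\rho[i]$, so $d_n(\rho,1)\le\delta+o(1)$.
\end{proof}

\subsection{Tests for short orders}

Here $q=0$, and $\Lambda$ takes either of its two values. Put $\bar p=\lfloor\epsilon^{-2}(\log n)^{-6}\rfloor$, so that $\bar p\to\infty$ and $\bar p\le n\epsilon$.

\begin{claim}\label{cl:short}
There are events $E_2$ with $\IP_0(E_2)\to1$ and the following property. For each $\delta>0$, we have $\IP_\kappa(E_1\cap E_2)\le e^{-3\Lambda}$ for all balanced $\kappa$ with $p\le\bar p$ and $\sum_kd_n(a_k,a_{0k})>\delta$.
\end{claim}

\begin{proof}
For $l\in\mathcal L=\{1,\dots,p_0,2\bar p\}$, consider the predictable variables $Z_i=Z_i^{(l)}=\sum_{j=1}^l\xi_{i-j}$.

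\medskip\noindent\underline{The means.}
Let $\varpi_j=\pi_0+\dots+\pi_j$, with $\varpi_j=0$ for $j<0$. By \eqref{lin}, $\IE_0\xi_jY_i=2\pi_{i-j}\IE_0X_j^2$ for $1\le j\le i$, and this mean is zero for $j>i$. The recursion for $\pi$ gives $\varpi_l-1=\sum_ka_{0k}\varpi_{l-k}$. Using \eqref{mean}, we get, uniformly in $3n\epsilon<i\le n$,
\begin{equation}\label{signal}
\IE_0Z_i\Big(Y_i-\sum_ka_k[i]Y_{i-k}\Big)=2v_ig_l[i]+o(1),\qquad g_l=\sum_k(a_{0k}-a_k)\varpi_{l-k}.
\end{equation}
The functions $g_1,\dots,g_{p_0}$ are a triangular transform, with unit diagonal, of the first $p_0$ differences $a_{0k}-a_k$. Also $g_{2\bar p}=(\rho_0-\rho)/(1-\rho_0)+o(1)$. Since the $a_k$ are nonnegative,
$$\sum_k|a_k-a_{0k}|\le|\rho-\rho_0|+2\sum_{k\le p_0}|a_k-a_{0k}|\le C\sum_{l\in\mathcal L}|g_l|+o(1).$$
So for each $\kappa$ in the claim there is $l\in\mathcal L$ with $\sum_{i\in G}g_l[i]^2\ge cn$, where $c$ depends on $\delta$.

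\medskip\noindent\underline{The fluctuations.}
Put $\Gamma_{ju}=\xi_{j+u}Y_j-\IE_0\xi_{j+u}Y_j$. We show that, for all integer intervals $J,J'$,
\begin{equation}\label{rect}
\IE_0\Big(\sum_{j\in J}\sum_{u\in J'}\Gamma_{ju}\Big)^2\le C|J||J'| .
\end{equation}
We may assume $J\subset[1,n]$. By \eqref{lin} and Minkowski's inequality, it is enough to prove \eqref{rect} with $\eta_{0j}$ in place of $Y_j$. There are three kinds of terms.
\begin{itemize}
\item The terms with $u>0$ are centered and orthogonal, with bounded variances.
\item The terms with $u<0$ form a martingale in $j$. Its increments have variance $2\IE_0\sigma_{0j}^4(\sum_{u\in J',u<0}\xi_{j+u})^2\le C|J'|$, by (A.2) and the inequalities of H\"older and Burkholder.
\item The term with $u=0$ is $\sigma_{0j}^2(\xi_j^2-2)+2(Y_j-\eta_{0j})$. Its sum over $J$ has variance at most $C|J|$, by martingale orthogonality and \eqref{burk}.
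\end{itemize}
This proves \eqref{rect}.

Now use the Rademacher--Menshov argument. For a block $I$, each subrectangle of $I\times[-2\bar p,\bar p]$ is a disjoint union of at most $C\log^2n$ dyadic rectangles. The areas of all the dyadic rectangles add up to at most $Cm\bar p\log^2n$. By \eqref{rect} and the Cauchy--Schwarz inequality, the largest absolute sum of $\Gamma$ over a subrectangle has second moment at most $Cm\bar p\log^4n$. Put
$$y_j^{(k)}=Z_{j+k}Y_j-\IE_0Z_{j+k}Y_j=\sum_{u=k-l}^{k-1}\Gamma_{ju}.$$
Then
$$\IE_0\max_{0\le k\le\bar p}S(y^{(k)})\le C\frac nm(m\bar p)^{1/2}\log^2n\le\frac{Cn}{\log n}.$$
Let $E_2$ be the event that, for every $l\in\mathcal L$,
$$\max_{0\le k\le\bar p}S(y^{(k)})\le n(\log n)^{-1/2}\qquad\text{and}\qquad\max_{i\le n}|Z_i|\le\bar p^{1/2}\log n .$$
The inequalities of Markov and Bernstein give $\IP_0(E_2)\to1$.

\medskip\noindent\underline{The test.}
Take $w_i=\one_G(i)g_l[i]Z_i$, with $l$ chosen as above. Multiply \eqref{key} by $w_i$ and sum over $i$. On $E_2$ the result has three parts.
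\begin{itemize}
\item The terms $\Delta_i+O(\be)$ contribute at most $C\bar p^{1/2}(\log n)L^2n\epsilon=o(n)$, by balance.
\item The centered products $y^{(k)}$ contribute $o(n)$. This follows from \eqref{abel}, since $|\one_Gg_l[\cdot]|_*\le C$ and $\sum_k|a_k[\cdot]|_*\le C$.
\item The means contribute $2\sum_{i\in G}v_ig_l[i]^2+o(n)$, by \eqref{signal}.
\end{itemize}
So $\sum_iw_i\eta_i\ge cn$ on $E_2$. On $E_1\cap E_2$, \eqref{var} gives $\sum_iw_i^2(X_i^4+3\sigma_i^4)\le CLn\bar p\log^2n$. By \eqref{self},
$$\IP_\kappa(E_1\cap E_2)\le\exp\Big(-\frac{cn}{L\bar p\log^2n}\Big)\le\exp(-c\Lambda\log^3n).\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:arch}}

(i) By Claims~\ref{cl:bal} and~\ref{cl:occam}, outside a negligible set $\kappa$ is balanced and $\max_jK_j\le K^*$. For such $\kappa$, Claim~\ref{cl:int} and \eqref{mu} give $d_n(\rho,1)+d_n(\mu,0)=o(1)$. By Claim~\ref{cl:kl}, negligible sets have vanishing posterior mass and $R_n=O(\be^2)$. If $d_n(\rho,1)=o(1)$, then $\sum_kd_n(a_k,a_{0k})>(1-\rho_0)/2$. So Claim~\ref{cl:short} shows that $\{p\le\bar p\}$ has vanishing posterior mass. It remains to note that $\bar p\ge\be^{-2}(\log n)^{-7}$.

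(ii) Since $2\iota\gamma'>1$, we have $\Pi(p>\bar p)\le\exp(-\bar p^{\gamma'})\le e^{-3\Lambda}$. By Claims~\ref{cl:bal} and~\ref{cl:short}, outside a negligible set $\kappa$ is balanced and $\sum_kd_n(a_k,a_{0k})\le\delta$. Then \eqref{mu} gives $d_n(\mu,\mu_0)\le C\delta+o(1)$. Apply Claim~\ref{cl:kl}, and recall that $\delta$ is arbitrary. \qed

\subsection{Proofs of Theorems \ref{thm:garch} and \ref{thm:bf}}

Claims~\ref{cl:kl}--\ref{cl:int} cover $q=1$. So the first three sentences of the preceding proof also prove Theorem~\ref{thm:garch}.

For Theorem~\ref{thm:bf}, apply Claims~\ref{cl:bal}--\ref{cl:int} to $\mathcal M_0$, where all sums over lags are empty. There $d_n(\rho,1)=1$, so the whole parameter space is negligible. With probability tending to one, the marginal likelihood of $\mathcal M_0$ is therefore at most $e^{-2\Lambda}f_0$. By Claim~\ref{cl:kl}, that of $\mathcal M_1$ is at least $e^{-\Lambda}f_0$. Hence $\log\mathrm{BF}_n\ge\Lambda=Ln^{1/(2\iota+1)}$. \qed

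\subsection{Proof of Theorem \ref{thm:cp}}

The first two cases of Claim~\ref{cl:kl} use the intercept prior only through $\Pi(x\le\mu\le2x)$, so they are unchanged. Take $\tau=\min(\tau_1,\tau_2,\tau_3)$. Then $\Pi(\max_jK_j>K^*)\le e^{-3\Lambda}$, which replaces Claim~\ref{cl:occam}.

For $\kappa$ with $\max_jK_j\le K^*$, first define $F$ and $G$ as before. Then delete from both sets every block within distance $m$ of a point $nt$, where $t$ is a break point of $\mu$. This deletes $O(K^*)$ blocks, hence $O(K^*m)=o(n)$ indices. On each remaining block $\mu$ is a single polynomial. So \eqref{runs} holds for the reduced sets, and so does the bound $|w|_*\le C$ in Claim~\ref{cl:bal}. The weights in that proof still vanish wherever $\nu_i>R$. Thus Claim~\ref{cl:bal} holds, with the first condition of balance weakened to $n-|G|\le L^2n\epsilon+CK^*m$. Claim~\ref{cl:int} and \eqref{mu} use that condition only through $n-|G|=o(n)$. The conclusions follow as before. \qed

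\subsection{Fractional Brownian paths are rough}\label{sec:fbm}

Let $\mathsf B$ have Hurst index $\iota$, and let $\mu_0=e^{\mathsf B}$ on $[0,1]$. Almost surely, $\mathsf B$ is locally H\"older of every order below $\iota$. Let $\phi$ be the Legendre polynomial of degree four on $[0,1]$, so that $|\phi|\le1$ and $\phi$ is orthogonal to cubics. Put
$$\mathsf G_{1,h}(t)=h^{-\iota}\{\mathsf B(t+h)-\mathsf B(t)\},\qquad\mathsf G_{2,h}(t)=h^{-\iota}\int_0^1\phi(u)\mathsf B(t+hu)\,du .$$
Each is a centered stationary Gaussian process, with positive variance not depending on $h$. Its correlation at lag $t$ is $O((1+|t|/h)^{2\iota-2})$.

Gebelein's inequality states that the correlation of square-integrable functions of two jointly normal variables is at most the absolute correlation of the variables. So for square-integrable $g$, the integral $\int_0^2g(\mathsf G_{k,h}(t))\,dt$ has variance $O(h^c)$. By the Borel--Cantelli lemma, it converges almost surely to its mean along $h=2^{-j}$.

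Take $k=1$ and $g(x)=x^2$. This gives $\|\mathsf B(\cdot+h)-\mathsf B\|_{L_2[0,2]}\le Ch^\iota$ for $h=2^{-j}$. Binary expansion of $h$ gives the same bound in $L_2[0,1]$ for all $h\le1$. The exponential is locally Lipschitz, and the two boundary intervals of length $h$ contribute $o(h^{2\iota})$ to the integral in (R.1). This proves (R.1).

For $t\le1-h$, a Taylor expansion of the exponential gives, uniformly in $t$,
$$\mathcal E(t,h)\ge\Big|\int_0^1\phi(u)\mu_0(t+hu)\,du\Big|\ge e^{\mathsf B(t)}h^\iota|\mathsf G_{2,h}(t)|-o(h^\iota).$$
Take $k=2$ and $g(x)=\one\{|x|\le c\}$ for rational $c>0$, and let $c\downarrow0$. This proves (R.2). \qed

\end{document}
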